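# Convergence Rate $O(1/n)$ of Overlapping Domain Decomposition Methods for the Dual Rudin–Osher–Fatemi Model with Data of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Tai, Wang, and Yang proved that overlapping parallel and successive subspace correction for the dual Rudin–Osher–Fatemi (ROF) model has $L^2$ error $O(n^{-1/2})$ after $n$ iterations. We consider the continuous isotropic model on a rectangle. If the datum has bounded variation, we prove that the same algorithms have $L^2$ error $O(n^{-1})$ and dual energy error $O(n^{-2})$, even with local solves of fixed relative accuracy. For a restarted accelerated variant with exact local solves, the two rates are $O(n^{-2})$ and $O(n^{-4})$. Intermediate rates hold for sums of a $BV$ function and a Hölder function. The main tool is an estimate, with optimal exponent, of the distance to the set of dual solutions. An example shows that the rate $O(n^{-1})$ is attained by the parallel algorithm with inexact local solves.

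**Key words.** ROF model, dual formulation, overlapping domain decomposition, subspace correction, error bound, convergence rate

**AMS subject classifications.** 65N55, 68U10, 90C25

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be an open rectangle, $g\in L^2(\Omega)$, and $\lambda>0$. In the ROF model [19], the restored image $u^*$ is the solution of

$$\min_{u\in BV(\Omega)}\Big\{\lambda\,TV(u)+\tfrac12\|u-g\|_{L^2(\Omega)}^2\Big\},\tag{1.1}$$

where $TV$ is the isotropic total variation. One has $u^*=g-\lambda\operatorname{div}p^*$ for every solution $p^*$ of the dual problem (cf. [5, 6])

$$\min_{p\in K}\Big\{D(p):=\|\lambda\operatorname{div}p-g\|^2_{L^2(\Omega)}\Big\},\qquad K:=\{p\in H_0(\operatorname{div};\Omega):|p|\le1\}.\tag{1.2}$$

Earlier work on domain decomposition methods (DDMs) for these problems falls into four groups.

- *Primal methods.* Subspace correction can be applied directly to (1.1) [7], but it may fail to reach the minimizer [10].
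- *Overlapping dual methods.* Chang, Tai, Wang, and Yang [6] split $K$ with a partition of unity. For parallel and successive subspace correction (PSC and SSC), they proved the energy rate $O(n^{-1})$ and the $L^2$ rate $O(n^{-1/2})$. Hilb and Langer [9] improved the constant and allowed inexact local solves. For a finite element variant, Park [15] proved the energy rate $O(n^{-1})$ and linear decay down to a positive threshold.
- *Accelerated methods.* Lee and Park [11] obtained the energy rate $O(n^{-2})$ for a nonoverlapping finite difference method, with a constant that grows with the number of interface pixels. Adaptive restarts of overlapping methods were tested numerically in [16].
- *Abstract theory.* Growth of the energy away from its minimizers yields faster rates [3, 14, 18], and the contraction factor of SSC was recently characterized in [17]. To exploit growth in (1.2), one must first prove it. The large kernel of the divergence makes this difficult.

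The analysis in [6] bounds $\|p^n-p^*\|_{L^2}$ by the diameter of $K$. We show instead that, for $g\in BV(\Omega)$, the set $S$ of dual solutions satisfies

$$\operatorname{dist}_{L^2}(p,S)^2\le C\,\|g-\lambda\operatorname{div}p-u^*\|_{L^2(\Omega)}\qquad\text{for all }p\in K.\tag{1.3}$$

No regularity or nondegeneracy of a dual solution is assumed. For $g\in BV(\Omega)$, this gives the following rates.

| Method | Dual energy error | $\Vert u^n-u^*\Vert_{L^2}$ |
|---|---|---|
| PSC and SSC, by [6, 9] | $O(n^{-1})$ | $O(n^{-1/2})$ |
| The same algorithms, by Theorems 3.1 and 3.8 | $O(n^{-2})$ | $O(n^{-1})$ |
| Restarted accelerated PSC, by Theorem 3.9 | $O(n^{-4})$ | $O(n^{-2})$ |

We know of no earlier proof of (1.3) or of the last two rows. Every image that is constant on pixels belongs to $BV(\Omega)$, although noise increases the constants. We claim no improvement for arbitrary $g\in L^2(\Omega)$, and we do not treat discretizations of (1.2).

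The proof of (1.3) uses two classical ideas: the continuous max-flow min-cut argument of Strang [20], and the construction of planar flows from shortest-path distances [8, 12]. We combine them with an estimate for Jacobi fields of a Randers metric, which is where bounded variation enters.

Section 2 states the algorithms and section 3 proves the rates. Section 4 examines their sharpness, and section 5 concludes.

## 2. Overlapping domain decomposition algorithms

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and put $|v|_*=\|\lambda\operatorname{div}v\|$. The space $H_0(\operatorname{div};\Omega)$ is the closure of $C_c^\infty(\Omega)^2$ in the graph norm of the divergence. Equivalently, it consists of the fields in $H(\operatorname{div};\Omega)$ with zero normal trace. The rectangle is axis-parallel, with shorter side $a$ and diameter $\ell$.

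Set $\zeta(p)=D(p)-\min_KD$. Expanding the square and using the optimality of $p^*\in S$, we have

$$D(b+v)=D(b)+\langle D'(b),v\rangle+|v|_*^2,\qquad |p-p^*|_*^2\le\zeta(p)\quad(p\in K).\tag{2.1}$$

In particular, $S=\{q\in K:\lambda\operatorname{div}q=g-u^*\}$. This is a nonempty closed convex subset of $L^2(\Omega)^2$.

### 2.1. The decomposition

As in [6], let $\Omega_1,\dots,\Omega_{M_c}$ be the color classes of a covering of $\Omega$ with overlap $\delta$. Let $\theta_j$ be Lipschitz functions with

$$\theta_j\ge0,\qquad\sum_j\theta_j=1,\qquad\operatorname{supp}\theta_j\subset\overline\Omega_j,\qquad|\nabla\theta_j|\le C_0/\delta,$$

of which at most $N_0$ are nonzero at any point. The sets $K_j=\{v\in H_0(\operatorname{div};\Omega):|v|\le\theta_j\}$ satisfy $K=\sum_jK_j$. The product rule gives (cf. [6, Lemma 3.2])

$$\sum_j|\theta_jv|_*^2\le2|v|_*^2+2N_0C_0^2\lambda^2\delta^{-2}\|v\|^2,\qquad v\in H_0(\operatorname{div};\Omega).\tag{2.2}$$

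### 2.2. DDMs for the dual problem

For $p\in K$ and $b\in H_0(\operatorname{div};\Omega)$, the best gain available on $\Omega_j$ is

$$G_j(b,p)=D(b)-\min_{v\in K_j}D(b+v-\theta_jp)\ge0.$$

The minimum is attained, by weak compactness. Fix $\omega\in(0,1]$. Following [9], a *local correction at $(b,p)$* is any $d_j\in K_j-\theta_jp$ with

$$D(b)-D(b+d_j)\ge\omega\,G_j(b,p).\tag{2.3}$$

For $\omega=1$, the next two algorithms are exactly those of [6].

**Algorithm I (PSC).** Choose $p^0\in K$ and $\alpha\in(0,1/M_c]$. For $n=0,1,\dots$:

1. For every $j$, find a local correction $d_j$ at $(p^n,p^n)$.
2. Set $p^{n+1}=p^n+\alpha\sum_jd_j$.

**Algorithm II (SSC).** Choose $p^0\in K$ and $\hat\alpha\in(0,1]$. For $n=0,1,\dots$:

1. Set $b_1=p^n$. For $j=1,\dots,M_c$, find a local correction $d_j$ at $(b_j,p^n)$ and set $b_{j+1}=b_j+\hat\alpha d_j$.
2. Set $p^{n+1}=b_{M_c+1}$.

In both cases $p^{n+1}$ is a convex combination of $p^n$ and an element of $\sum_jK_j$, so it lies in $K$.

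The third algorithm applies FISTA [2] to the local divergences, as was done without overlap in [11]. It restarts after geometrically growing periods, as in [13, 18].

**Algorithm III (restarted accelerated PSC).** Choose $P^0=p^0\in K$. For stages $i=1,2,\dots$:

1. Set $q_j^0=\bar q_j^1=\theta_jP^{i-1}$ and $\tau_1=1$.
2. For $k=1,\dots,2^i$, compute, in parallel in $j$,
$$q_j^k\in\arg\min_{v\in K_j}\Big\|\lambda\operatorname{div}(v-\bar q_j^k)-\frac1{M_c}\Big(g-\lambda\operatorname{div}\sum_l\bar q_l^k\Big)\Big\|^2,$$
$$\tau_{k+1}=\frac{1+\sqrt{1+4\tau_k^2}}2,\qquad\bar q_j^{k+1}=q_j^k+\frac{\tau_k-1}{\tau_{k+1}}(q_j^k-q_j^{k-1}).$$
3. Let $P^i$ be whichever of $\sum_jq_j^{2^i}$ and $P^{i-1}$ has the smaller energy.

Each inner step solves one set of local problems of the same form as in Algorithm I. For Algorithm III, $p^n$ denotes the last $P^i$ available after $n$ inner steps in total.

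## 3. Analysis of the convergence rate

Throughout, $u^n=g-\lambda\operatorname{div}p^n$ and $\zeta_n=\zeta(p^n)$. For $g\in BV(\Omega)$, put

$$E=2\sqrt{\zeta_0}+2C_*N_0C_0^2\,\frac{\ell^2}{\delta^2}\sqrt{\lambda^2+2\lambda\,TV(g)},\tag{3.1}$$

where $C_*$ is the absolute constant in Theorem 3.2.

### 3.1. Main results

**Theorem 3.1.** *Let $\Omega$ be a rectangle and $g\in BV(\Omega)$. Every sequence generated by Algorithm I satisfies*

$$\|u^n-u^*\|\le\sqrt{\zeta_n}\le\frac{8E}{\alpha\,\omega\,n},\qquad n\ge1.$$

This follows from a stability property of the constrained divergence equation.

**Theorem 3.2.** *Let $\Omega$ be a rectangle and $f\in BV(\Omega)$. Suppose that $S_f=\{q\in K:\operatorname{div}q=f\}$ is nonempty. Then, with an absolute constant $C_*$,*

$$\operatorname{dist}_{L^2}(p,S_f)^2\le C_*\ell^2\big(1+TV(f)+\|f\|^2\big)^{1/2}\,\|\operatorname{div}p-f\|\qquad\text{for all }p\in K.$$

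*Remark 3.1.* For fixed $g\in BV(\Omega)$, the number of iterations that guarantees $L^2$ accuracy $\varepsilon$ drops from $O(\delta^{-2}\varepsilon^{-2})$ in [6] to $O(\delta^{-2}\varepsilon^{-1})$. The dependence on the overlap is unchanged.

### 3.2. Useful lemmas

In this subsection $C$ denotes absolute constants. Squares are closed and axis-parallel, and $mQ$ is the concentric $m$-fold dilate of $Q$. Put $v^\perp=(-v_2,v_1)$ and $\nabla^\perp\chi=(\nabla\chi)^\perp$. The parallelogram law gives

$$|v-v'|^2\le8\Big(1-\Big|\frac{v+v'}2\Big|\Big)\qquad\text{if }|v|,|v'|\le1.\tag{3.2}$$

A *strict field* is a smooth field $y$ on $\mathbb R^2$ with $\sup|y|<1$. Curves are oriented and parametrized by arc length, with tangent $T$ and normal $N=T^\perp$. The *cost* of a curve is

$$L_y(\gamma)=\int_\gamma(1-y\cdot N)\,ds.$$

It measures how much flux could still be added across $\gamma$. Note that $\int_\gamma\nabla^\perp\chi\cdot N\,ds$ is the increment of $\chi$ along $\gamma$.

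For an open disc $B$, let $\rho_{y,B}(x)$ be the least cost of a curve from $\mathbb R^2\setminus B$ to $x$. Let $Z_y(t,\sigma)$ be the open set of points $x$ that are the endpoint of a curve of cost less than $\sigma$ starting at distance more than $t$ from $x$.

The first lemma is a smooth version of a known consequence of the Sobolev inequality (cf. [4]).

**Lemma 3.3.** *For $e\in C^\infty(\mathbb R^2)$ and a disc $B$, there is a smooth field $R$ on $\mathbb R^2$ with $\operatorname{div}R=e$ on $B$ and $\sup|R|\le\|e\|_{L^2(B)}$.*

*Proof.* We may assume $\eta=\|e\|_{L^2(B)}>0$. Take $\tilde e\in C_c^\infty(\mathbb R^2)$ equal to $e$ on $B$, with $L^2$ norm at most $3\eta/2$. The inequality $\|\varphi\|_{L^2(\mathbb R^2)}\le\frac12\|\nabla\varphi\|_{L^1(\mathbb R^2)}$ and the Hahn–Banach theorem give a field with divergence $\tilde e$ that is bounded by $3\eta/4$.

Mollify this field. The resulting defect in its divergence is uniformly small and supported in a fixed compact set. Remove the defect by adding its primitive in $x_1$ to the first component. ∎

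The next lemma shows that $y$ is nearly a unit field on the set that can be reached cheaply from far away.

**Lemma 3.4.** *Let $y$ be a strict field, $f=\operatorname{div}y$, $B=B(x_0,2t)$, and $\rho=\rho_{y,B}$. For $\sigma\ge0$,*

$$\int_{B(x_0,t)\cap\{\rho\le\sigma\}}(1-|y|)\,dx\le C\sigma t\Big(1+\int_B(|\nabla f|+f^2)\,dx\Big).$$

*Proof.* The integrand $|v|+y^\perp\cdot v$ of $L_y$ is a smooth Randers metric comparable with the Euclidean one. Hence each $x\in B$ is reached from $\partial B$ by a minimizing curve, and minimizing curves are smooth geodesics (see [1]). Since costs are positive, such a curve does not return to $\partial B$.

The Euler–Lagrange equation is $T'=-fN$. At the starting point, $T+y^\perp$ is normal to $\partial B$. Because $|y|<1$, this condition determines a unique inward unit vector $T$, which depends smoothly on the starting point.

Let $X(\xi,s)$ be the resulting family of geodesics, where $\xi$ is arc length on $\partial B$. The curve $X(\xi,\cdot)$ is minimizing precisely on an interval $[0,s_*(\xi)]$. The function $s_*$ is bounded and upper semicontinuous.

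The map $X$ is injective on $\{0<s<s_*(\xi)\}$. Indeed, if two of these curves meet, then following one up to the meeting point and the other afterwards gives a minimizer. This minimizer is smooth, so the tangents agree. By uniqueness for the differential equation, the curves coincide back to $\partial B$.

The graph of $s_*$ is a null set, and so is its image under $X$. The area formula therefore gives, for Borel $F\ge0$,

$$\int_BF\,dx=\int_{\partial B}\int_0^{s_*(\xi)}F(X)\,|J|\,ds\,d\xi,\qquad\text{where }\partial_\xi X=IT+JN.\tag{3.3}$$

Write $T=(\cos\phi,\sin\phi)$ and use primes for $\partial_s$. Then $\phi'=-f$ and $N'=fT$. The identity $(\partial_\xi X)'=\partial_\xi\phi\,N$ yields

$$I'=-fJ,\qquad J'=\partial_\xi\phi+fI.$$

Differentiating once more, we obtain

$$J''=-\nabla f\cdot(IT+JN)+(\nabla f\cdot T)I-f^2J=-(\nabla f\cdot N+f^2)J.$$

On an interval of length $t$, comparison of $J$ with its chord gives $\max|J|\le C(t^{-1}\int|J|+t\int|J''|)$. If $s\le s_*(\xi)$ and $X(\xi,s)\in B(x_0,t)$, then $s\ge t$. Using the interval $[s-t,s]$, we get

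$$|J(\xi,s)|\le m(\xi):=C\int_0^{s_*(\xi)}\big(t^{-1}+t(|\nabla f|+f^2)(X)\big)\,|J|\,ds.$$

Along a minimizer, $\partial_s\rho(X)=1-y\cdot N\ge1-|y|$. Hence the integral of $1-|y|$ over the part of the minimizer where $\rho\le\sigma$ is at most $\sigma$. Applying (3.3) twice, we bound the left side of the claim by

$$\sigma\int_{\partial B}m(\xi)\,d\xi=C\sigma\int_B\big(t^{-1}+t(|\nabla f|+f^2)\big)\,dx.\qquad∎$$

We next allow an additional term in the divergence that is controlled only in $L^2$. In Lemmas 3.5 and 3.6, $y$ is a strict field, $f$ and $e$ are smooth, and

$$\operatorname{div}y=f+e,\qquad d\mu=(|\nabla f|+f^2+e^2)\,dx.\tag{3.4}$$

A compactly supported Lipschitz function $\chi$ is *$\sigma$-admissible* if $0\le\chi\le\sigma$ and $|y+\nabla^\perp\chi|\le1$ almost everywhere.

**Lemma 3.5.** *If $Q$ is a square of side $t$ and $\chi$ is $\sigma$-admissible, then*

$$\int_{Q\cap Z_y(t,\sigma)}\big(1-|y|+|\nabla\chi|^2\big)\,dx\le Ct\big(\sigma+t\|e\|_{L^2(3Q)}\big)\big(1+\mu(3Q)\big).$$

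*Proof.* To a square $Q'$ of side $t'$, associate the concentric disc $B'$ of radius $2t'$. Divide $Q$ into sixteen equal squares, and keep dividing into four every square with $\mu(B')>1/8$. The process terminates because $\mu$ has locally bounded density.

All the discs lie in $3Q$, and those of one generation have bounded overlap. Thus at most $C\mu(3Q)$ squares are divided in each generation. The sides of the final squares consequently satisfy

$$\sum t'\le Ct\,(1+\mu(3Q)).\tag{3.5}$$

Fix a final square $Q'$ and $x\in Q'\cap Z_y(t,\sigma)$. Since $B'\subset B(x,t)$, there is a curve $\gamma\subset\overline{B'}$ from $\partial B'$ to $x$ with $L_y(\gamma)<\sigma$. We first bound its length $|\gamma|$.

We have $\|f+e\|_{L^2(B')}\le1/2$. By Lemma 3.3, $y=R_0+\nabla^\perp\psi$ on $\overline{B'}$, with $|R_0|\le1/2$ and $|\nabla\psi|\le3/2$. The endpoints of $\gamma$ are at most $3t'$ apart, so

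$$|\gamma|\le\sigma+\tfrac12|\gamma|+\tfrac92t',\qquad\text{that is,}\qquad|\gamma|\le2\sigma+9t'.\tag{3.6}$$

Now apply Lemma 3.3 to $e$, obtaining $R$, and set

$$\eta=\|e\|_{L^2(B')}\le\tfrac12,\qquad y'=\frac{y-R}{1+\eta}.$$

Then $y'$ is a strict field, $|y'-y|\le2\eta$, and $\operatorname{div}y'=f/(1+\eta)$ on $B'$. By (3.6), $\rho_{y',B'}(x)\le3\sigma+18\eta t'$. Lemma 3.4 gives

$$\int_{Q'\cap Z_y(t,\sigma)}(1-|y|)\,dx\le2\eta t'^2+Ct'(\sigma+\eta t')\le Ct'\big(\sigma+t\|e\|_{L^2(3Q)}\big).$$

Summing and using (3.5) proves the estimate for $1-|y|$.

Finally, let $\chi_k$ be mollifications of $\chi$, and put $y_k=y+\frac12\nabla^\perp\chi_k$. Since $\sup|y+\nabla^\perp\chi_k|\le1+o(1)$, the field $y_k$ is strict for large $k$. It has the same divergence as $y$. Moreover, $L_{y_k}\le L_y+\sigma/2$, so $Z_y(t,\sigma)\subset Z_{y_k}(t,2\sigma)$.

Apply the estimate just proved to $y_k$ and use Fatou's lemma. This bounds the integral of $1-|y+\frac12\nabla^\perp\chi|$, which is at least $|\nabla\chi|^2/8$ by (3.2). ∎

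Around the points that cannot be reached cheaply, there is room for a circulation of strength $\sigma$.

**Lemma 3.6.** *Let $Q$ be a square with side $t$ and center $x_Q$, and let $\sigma\ge t\|e\|_{L^2(25Q)}$. There is a $\sigma$-admissible $\chi$ that equals $\sigma$ on $Q\setminus Z_y(t,\sigma)$, vanishes outside $B(x_Q,3t)$, and satisfies*

$$\int_{\mathbb R^2}|\nabla\chi|^2\,dx\le C\sigma t\,(1+\mu(25Q)).$$

*Proof.* Define

$$\chi_r=\min\{\rho_{y,B(x_Q,r)},\sigma\},\qquad\chi=\frac1t\int_{2t}^{3t}\chi_r\,dr.$$

The increment of $\chi_r$ along a segment is at most the cost of that segment. At points of differentiability, therefore, $(y+\nabla^\perp\chi_r)\cdot N\le1$ for all unit vectors $N$. So each $\chi_r$ is $\sigma$-admissible, and by convexity so is $\chi$. Points of $Q$ are at distance more than $t$ from the complement of $B(x_Q,r)$, which gives the stated values of $\chi$.

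For $\tau=2t,t,t/2,\dots$, let $A_{r,\tau}=\{x:\tau<r-|x-x_Q|\le2\tau\}$. These sets partition $B(x_Q,r)$. Almost every point of $A_{r,\tau}$ where $\nabla\chi_r\ne0$ has $\chi_r<\sigma$, and so lies in $Z_y(\tau,\sigma)$.

Cover $A_{r,\tau}$ by at most $Ct/\tau$ grid squares of side $\tau$. Their triples lie in $25Q$ and have bounded overlap. By Lemma 3.5,

$$\int_{A_{r,\tau}}|\nabla\chi_r|^2\,dx\le C\sigma\tau\big(t/\tau+\mu(25Q)\big)\le C\sigma t\,(1+\mu(25Q)).$$

For fixed $x$, the set of $r$ with $x\in A_{r,\tau}$ has measure at most $\tau$. The Cauchy–Schwarz inequality then gives

$$\Big\|\frac1t\int_{2t}^{3t}1_{A_{r,\tau}}\nabla\chi_r\,dr\Big\|^2_{L^2(\mathbb R^2)}\le C\sigma\tau\,(1+\mu(25Q)).$$

Take square roots and sum over $\tau$. ∎

Call a field $v$ on $\mathbb R^2$ *symmetric* if $v(\mathcal Rx)=\mathcal R_0v(x)$ for each of the four reflections $\mathcal R$ in the lines bounding $\Omega$, where $\mathcal R_0$ is the linear part of $\mathcal R$. A smooth symmetric field has zero normal trace on $\partial\Omega$, and its divergence is even under these reflections.

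**Lemma 3.7.** *Let $y+w$ and $y-w$ be symmetric strict fields. Put $f=\operatorname{div}(y+w)$ and $e=-\operatorname{div}w$, and define $\mu$ by (3.4). Let $\mu(\Omega)\le\Lambda$ and $0<t_0\le a/8$. Then there is $z\in H_0(\operatorname{div};\Omega)$ with*

$$\operatorname{div}z=\operatorname{div}w,\qquad|y+z|\le1,\qquad\|z\|^2\le C|\Omega|^{1/2}\Big(\frac{|\Omega|}{t_0}+t_0\Lambda\Big)\|e\|.\tag{3.7}$$

*Proof.* We construct a pointwise majorant for $z$, and then show that every cut has enough capacity under this majorant.

*Step I: the majorant.* For each $t=2^{-k}t_0$, $k\ge0$, take the squares $Q$ of a grid of side $t$ that meet $\overline\Omega$. Write $t_Q=t$ and set

$$\sigma_Q=24t\|e\|_{L^2(25Q)}+\begin{cases}2\|e\|_{L^1(\Omega)},&t=t_0,\\0,&t<t_0.\end{cases}$$

Let $\chi_Q$ be given by Lemma 3.6 with $\sigma=\sigma_Q$. Define

$$U=\bigcup_Q\big(Q\cap Z_y(t_Q,\sigma_Q)\big),\qquad h=\Big(|w|^21_U+\sum_Q|\nabla\chi_Q|^2\Big)^{1/2}.$$

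By (3.2), $|w|^2\le2(1-|y|)$. Lemmas 3.5 and 3.6 therefore give

$$\int_{\mathbb R^2}h^2\,dx\le C\sum_Qt_Q\sigma_Q\,(1+\mu(25Q)).\tag{3.8}$$

There are at most $C|\Omega|/t^2$ squares of side $t$. Their dilates $25Q$ have bounded overlap and lie in a bounded number of reflected copies of $\overline\Omega$. Hence

$$\sum_{t_Q=t}t^2\|e\|_{L^2(25Q)}(1+\mu(25Q))\le C\big(t|\Omega|^{1/2}+t^2\Lambda\big)\|e\|,$$

and these bounds are summable over $t$. The extra term at scale $t_0$ contributes at most $C|\Omega|^{1/2}\|e\|\,t_0(|\Omega|t_0^{-2}+\Lambda)$. Since $t_0\le|\Omega|^{1/2}$, the integral in (3.8) obeys the bound claimed for $\|z\|^2$.

For $x\in\overline\Omega$, let $H(x)$ be the largest value of $h$ at $x$ and its four mirror images. Then $\|H\|\le\|h\|_{L^2(\mathbb R^2)}$. Put

$$\mathcal C(x)=\{z\in\mathbb R^2:|y(x)+z|\le1,\ |z|\le H(x)\},\qquad\Sigma(x,v)=\max_{z\in\mathcal C(x)}z\cdot v.$$

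Outside a null set, all $\chi_Q$ are differentiable at $x$ and its mirror images, and $\mathcal C(x)$ contains

$$0,\qquad1_U(x)\,w(x),\qquad\nabla^\perp\chi_Q(x),\qquad\mathcal R_0\big[(\nabla^\perp\chi_Q)(\mathcal Rx)\big]\tag{3.9}$$

for all $Q$ and $\mathcal R$. In particular, $\Sigma\ge0$. It suffices to find $z\in H_0(\operatorname{div};\Omega)$ with $\operatorname{div}z=\operatorname{div}w$ and $z(x)\in\mathcal C(x)$ almost everywhere.

*Step II: reduction to cuts* (cf. [20]). The measurable selections of $\mathcal C$ form a weakly compact convex subset of $L^2(\Omega)^2$. The fields in $H_0(\operatorname{div};\Omega)$ with the required divergence form the closed affine space $w+(\nabla H^1(\Omega))^\perp$. If these two sets are disjoint, strict separation gives $\varphi\in H^1(\Omega)$ with

$$\int_\Omega w\cdot\nabla\varphi\,dx>\int_\Omega\Sigma(x,\nabla\varphi)\,dx.\tag{3.10}$$

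Here we used that the maximizer defining $\Sigma(x,\nabla\varphi)$ is unique and measurable where $\nabla\varphi\ne0$. By density, we may take $\varphi\in C^\infty(\mathbb R^2)$.

By Sard's theorem, almost every level set of $\varphi$ in $\overline\Omega$ has finitely many components. Each is a smooth Jordan curve in $\Omega$, or a smooth simple arc meeting $\partial\Omega$ exactly at its endpoints. By the coarea formula, almost every level set meets the null set of Step I in a set of zero length.

Orient each component $\Gamma$ of such a level set so that $N=\nabla\varphi/|\nabla\varphi|$. We claim that

$$\int_\Gamma w\cdot N\,ds\le\int_\Gamma\Sigma(x,N)\,ds.\tag{3.11}$$

By the coarea formula, this contradicts (3.10).

*Step III: proof of (3.11).* If $\Gamma\subset U$, the claim follows from (3.9). Otherwise, choose $x_1\in\Gamma\setminus U$. Let $t=2^{-k}t_0$ be the largest scale with $6t<\operatorname{diam}\Gamma$, and let $Q\ni x_1$ be a grid square of side $t$. Then $\chi_Q(x_1)=\sigma_Q$.

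The curve $\Gamma$ divides $\Omega$ into two parts. If $O$ is either part, the divergence theorem gives $|\int_\Gamma w\cdot N\,ds|=|\int_Oe\,dx|$. For $t=t_0$, this is at most $\|e\|_{L^1(\Omega)}$.

For $t<t_0$, we have $\operatorname{diam}\Gamma\le12t<a$, so $\Gamma$ cannot join opposite sides of $\Omega$. One of the two parts then lies in the bounding box of $\Gamma$. This box has area at most $(12t)^2$ and lies in $25Q$. In both cases, therefore,

$$\Big|\int_\Gamma w\cdot N\,ds\Big|\le\frac{\sigma_Q}2.\tag{3.12}$$

Suppose that $\Gamma$ is closed. Since $\operatorname{diam}\Gamma>6t$, it contains a point where $\chi_Q=0$. Integrating $\nabla^\perp\chi_Q\cdot N$ from that point to $x_1$ and using (3.9), we get $\sigma_Q\le\int_\Gamma\Sigma(x,N)\,ds$.

Suppose that $\Gamma$ is an arc. Let $\mathcal R$ be the reflection in the side containing its starting point, and let $\Gamma'$ be $\mathcal R\Gamma$ traversed backwards. Then $\Gamma'$ ends where $\Gamma$ begins, and its normal at $\mathcal Rx$ is $\mathcal R_0N(x)$. It has the same diameter as $\Gamma$, so it contains a point where $\chi_Q=0$. Integrate from that point along $\Gamma'$ and then along $\Gamma$ to $x_1$. By (3.9), $\sigma_Q\le2\int_\Gamma\Sigma(x,N)\,ds$.

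In either case, (3.12) implies (3.11). ∎

### 3.3. Proof of Theorem 3.2

Let $q$ be the $L^2$ projection of $p$ onto $S_f$, and put $\Lambda=1+TV(f)+\|f\|^2$. Since $\|p-q\|^2\le4|\Omega|$, we may assume $\|\operatorname{div}p-f\|\le1$. Set

$$y=\frac{p+q}2,\qquad w=\frac{q-p}2,\qquad e=-\operatorname{div}w=\frac{\operatorname{div}p-f}2.$$

Extend $p$ and $q$ to symmetric fields by repeated reflection. Their normal traces vanish, so their divergences extend evenly. Convolve with a radial mollifier of radius $1/k$ and multiply by $1-1/k$.

The resulting fields $y_k\pm w_k$ are symmetric and strict. Even reflection creates no jumps, so the corresponding functions satisfy

$$\int_\Omega|\nabla f_k|\,dx\le TV(f),\qquad\|f_k\|\le\|f\|,\qquad\|e_k\|\le\|e\|\le1.$$

Lemma 3.7 with $t_0=a/(8\sqrt\Lambda)$ gives $z_k$ such that

$$y_k+z_k\in K,\qquad\operatorname{div}(y_k+z_k)=f_k,\qquad\|z_k\|^2\le C\ell^2\sqrt\Lambda\,\|e\|.$$

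The set $K$ is weakly closed in $H(\operatorname{div};\Omega)$. A weak limit $z$ of a subsequence therefore satisfies $y+z\in S_f$, with the same norm bound. By the choice of $q$,

$$\|p-q\|\le\|p-y-z\|\le\tfrac12\|p-q\|+\|z\|.$$

Hence $\|p-q\|\le2\|z\|$, which proves the theorem. ∎

### 3.4. Proof of Theorem 3.1

*Step I: a stable decomposition.* Put $f=(g-u^*)/\lambda=\operatorname{div}p^*$, so that $S=S_f$. Recall that $TV(v)=\sup_{p\in K}(v,\operatorname{div}p)$ for $v\in L^2(\Omega)$. This gives $(g,f)\le TV(g)$, and the optimality of $p^*$ gives $(u^*,f)=TV(u^*)$. Consequently,

$$\lambda\|f\|^2\le TV(g)-TV(u^*),\qquad\lambda\,TV(f)\le TV(g)+TV(u^*).$$

Adding, we get $TV(f)+\|f\|^2\le2TV(g)/\lambda$. Also $\|\operatorname{div}p-f\|\le\sqrt{\zeta(p)}/\lambda$ by (2.1).

Theorem 3.2 and (2.2) now show that for each $p\in K$ with $\zeta(p)\le\zeta_0$, there is $q\in S$ such that

$$\sum_j|\theta_j(q-p)|_*^2\le E\,\zeta(p)^\nu,\qquad\text{where }E\ge2\zeta_0^{1-\nu}.\tag{3.13}$$

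Here $\nu=1/2$ and $E$ is given by (3.1). For later use, the rest of the argument allows any $\nu\in(0,1/2]$.

*Step II: descent.* This step is standard (cf. [9, 14]). Let $G=\sum_jG_j(p^n,p^n)$. Since

$$p^{n+1}=(1-\alpha M_c)p^n+\alpha\sum_j(p^n+d_j),$$

convexity and (2.3) give $\zeta_n-\zeta_{n+1}\ge\alpha\omega G\ge0$.

Take $q$ from (3.13) with $p=p^n$, and put $v_j=\theta_j(q-p^n)$. For $\tau\in[0,1]$ we have $\tau v_j\in K_j-\theta_jp^n$. By (2.1),

$$G\ge-\tau\langle D'(p^n),q-p^n\rangle-\tau^2\sum_j|v_j|_*^2\ge\tau\zeta_n-\tau^2E\zeta_n^\nu.$$

The choice $\tau=\zeta_n^{1-\nu}/(2E)\le1/4$ yields

$$\zeta_n-\zeta_{n+1}\ge\frac{\alpha\omega}{4E}\,\zeta_n^{2-\nu}.\tag{3.14}$$

As long as $\zeta_{n+1}>0$, convexity of $x\mapsto x^{\nu-1}$ gives $\zeta_{n+1}^{\nu-1}-\zeta_n^{\nu-1}\ge(1-\nu)\alpha\omega/(4E)$. Summing, we obtain

$$\zeta_n^{1-\nu}\le\frac{4E}{(1-\nu)\alpha\omega n}.\tag{3.15}$$

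The theorem follows by taking $\nu=1/2$ and using (2.1). ∎

### 3.5. Convergence of Algorithms II and III

**Theorem 3.8.** *Let $\Omega$ be a rectangle and $g\in BV(\Omega)$. Every sequence generated by Algorithm II satisfies*

$$\|u^n-u^*\|\le\sqrt{\zeta_n}\le\frac{16(1+4M_c^2)E}{\hat\alpha\,\omega\,n},\qquad n\ge1.$$

*Proof.* Write $G_j=G_j(b_j,p^n)$ and $G=\sum_jG_j$. Convexity gives $D(b_j)-D(b_{j+1})\ge\hat\alpha\omega G_j$, so $\zeta_n-\zeta_{n+1}\ge\hat\alpha\omega G$.

Let $\bar d_j$ be an exact local correction. By its optimality, $|d-\bar d_j|_*^2\le D(b_j+d)-D(b_j+\bar d_j)$ for all $d\in K_j-\theta_jp^n$. Taking $d=0$ and $d=d_j$, we find $|d_j|_*\le2\sqrt{G_j}$. Hence $|b_j-p^n|_*\le2\sqrt{M_cG}$.

Take $v_j$ as in section 3.4, and put $Y^2=E\zeta_n^\nu$. Since $|\langle D'(b_j)-D'(p^n),v_j\rangle|\le2|b_j-p^n|_*|v_j|_*$, testing the local problems with $\tau v_j$ gives

$$G\ge\tau\zeta_n-\tau^2Y^2-4\tau M_cY\sqrt G\ge\tau\zeta_n-2\tau^2Y^2-4M_c^2G.$$

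With $\tau=\zeta_n^{1-\nu}/(4E)$, we get $(1+4M_c^2)G\ge\zeta_n^{2-\nu}/(8E)$. Thus (3.14) and (3.15) hold with $\alpha$ replaced by $\hat\alpha/(2(1+4M_c^2))$. ∎

**Theorem 3.9.** *Let $\Omega$ be a rectangle and $g\in BV(\Omega)$. Algorithm III, with exact local solves, satisfies*

$$\|u^n-u^*\|\le\sqrt{\zeta_n}\le\frac{256\,M_cE}{n^2},\qquad n\ge1.$$

*Proof.* We use [2, Theorem 4.4], whose proof holds in any real Hilbert space. Let $F$ be convex with $L$-Lipschitz gradient, and let $x^*$ minimize $F$ over a closed convex set. Then the FISTA iterates with step $1/L$ satisfy

$$F(x^k)-F(x^*)\le\frac{2L\|x^0-x^*\|^2}{(k+1)^2}.$$

In the variables $x_j=\lambda\operatorname{div}q_j$, a stage of Algorithm III is FISTA for $F(x)=\|g-\sum_jx_j\|^2$ on $L^2(\Omega)^{M_c}$, with $L=2M_c$. The constraint set $\prod_j\lambda\operatorname{div}K_j$ is convex, and it is closed by weak compactness.

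Take $q$ from (3.13) with $p=P^{i-1}$, and use the minimizer $x_j^*=\lambda\operatorname{div}(\theta_jq)$. This gives

$$\zeta(P^i)\le4M_cE\,4^{-i}\,\zeta(P^{i-1})^\nu.$$

Since $\nu\le1/2$, the numbers $X_i=4^{i/(1-\nu)}\zeta(P^i)$ satisfy $X_i\le16M_cE\,X_{i-1}^\nu$. By induction, $X_i^{1-\nu}\le16M_cE$ for all $i\ge0$.

If exactly $i$ stages are complete after $n$ inner steps, then $n<2^{i+2}$. Therefore

$$\zeta_n^{1-\nu}\le256\,M_cE\,n^{-2},\tag{3.16}$$

and we take $\nu=1/2$. ∎

### 3.6. Data with a Hölder continuous component

**Theorem 3.10.** *Let $\Omega$ be a rectangle and $g=g_1+g_2$, with $g_1\in BV(\Omega)$ and $g_2\in C^{0,\beta}(\overline\Omega)$ for some $0<\beta<1$. Then $\|u^n-u^*\|$ and $\sqrt{\zeta_n}$ are $O(n^{-(3+\beta)/4})$ for Algorithms I and II, and $O(n^{-(3+\beta)/2})$ for Algorithm III.*

*Proof.* Constants may now depend on the data. Since $u^*\in BV(\Omega)$, every $q\in S$ has divergence $f+f_2$, where $f=(g_1-u^*)/\lambda\in BV(\Omega)$ and $f_2=g_2/\lambda$.

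Reflect and smooth as in section 3.3, dropping the index $k$. Then $\operatorname{div}y=f+f_2+e$, with $f_2$ bounded in $C^{0,\beta}(\mathbb R^2)$ uniformly in $k$. Define $\mu$ from $f$ and $e$ only, and put $\kappa=2(1+\beta)/(1-\beta)$.

Given a side length $t$, let $\psi_\varepsilon$ be a radial mollifier of radius $\varepsilon=t^{2/(1-\beta)}$. The kernel

$$k_\varepsilon(x)=\frac{x}{2\pi|x|^2}\int_{|x'|>|x|}\psi_\varepsilon(x')\,dx'$$

is odd, is supported in $\{|x|\le\varepsilon\}$, and has $L^1$ norm at most $\varepsilon$. Its divergence is the Dirac mass minus $\psi_\varepsilon$. Hence $R_2=k_\varepsilon*f_2$ satisfies

$$f_2=f_2*\psi_\varepsilon+\operatorname{div}R_2,\qquad|R_2|\le C\varepsilon^{1+\beta}=Ct^\kappa,\qquad|\nabla(f_2*\psi_\varepsilon)|\le C\varepsilon^{\beta-1}=Ct^{-2}.$$

We repeat the proof of Lemma 3.5 for $t\le t_*$, where $t_*$ is so small that $\|f_2\|_{L^2(B')}\le1/4$ and $\sup|R_2|\le1/2$. Now $|R_0|\le3/4$, so (3.6) becomes $|\gamma|\le4\sigma+21t'$. Use

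$$\eta=\|e\|_{L^2(B')}+\sup|R_2|\le1,\qquad y'=\frac{y-R-R_2}{1+\eta}.$$

Then $y'$ is strict, $|y'-y|\le2\eta$, and $\rho_{y',B'}(x)\le C(\sigma+\eta t')$. On $B'$ we have $\operatorname{div}y'=(f+f_2*\psi_\varepsilon)/(1+\eta)$, so the integral on the right in Lemma 3.4 is still bounded by a constant.

Thus Lemma 3.5 holds with $t^{1+\kappa}$ added to $t\|e\|_{L^2(3Q)}$. It follows that Lemma 3.6 holds for $t\le t_*/2$ and $\sigma\ge t\|e\|_{L^2(25Q)}+t^{1+\kappa}$.

In Lemma 3.7, take $t_0\le\min\{a/8,t_*/2\}$ and add $t_Q^{1+\kappa}$ to each $\sigma_Q$. Steps II and III are unchanged, and the sum in (3.8) grows by at most

$$C\sum_tt^{2+\kappa}(|\Omega|t^{-2}+\Lambda)\le Ct_0^\kappa.$$

For $\|e\|\le1$, section 3.3 now gives $\operatorname{dist}_{L^2}(p,S)^2\le C(\|e\|/t_0+t_0^\kappa)$. Choose $t_0$ to be a small fixed multiple of $\|e\|^{1/(1+\kappa)}$. By (2.1),

$$\operatorname{dist}_{L^2}(p,S)^2\le C\zeta(p)^\nu,\qquad\nu=\frac{\kappa}{2(1+\kappa)}=\frac{1+\beta}{3+\beta}.$$

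This bound is trivial if $e=0$ or $\|e\|>1$. By (2.2), estimate (3.13) holds with this $\nu$ and some $E$. Since $1/(1-\nu)=(3+\beta)/2$, the rates follow from (3.15), its version for Algorithm II, and (3.16). ∎

## 4. Sharpness of the estimates

**Proposition 4.1.** *There are a square, a decomposition into two subdomains, and a bounded $g\in BV(\Omega)$ for which the following hold with $\lambda=1$ and $\alpha\in(0,1/2]$.*

1. *There are $p_t\in K$ with $0<\zeta(p_t)\to0$ as $t\to0$ and $\operatorname{dist}_{L^2}(p_t,S)^2\ge c\sqrt{\zeta(p_t)}$. Thus the exponent in Theorem 3.2 is optimal.*
2. *One step of Algorithm I from $p_t$ with exact local solves lowers the energy by at most $C\zeta(p_t)^{3/2}$. Thus the exponent $3/2$ in (3.14) is optimal.*
3. *For some fixed $\omega>0$, a run of Algorithm I satisfies $\|u^n-u^*\|\ge c/(n+1)$ for all $n$.*

*Proof.* Take $\Omega=(-4,4)^2$, with $\Omega_1=\Omega\cap\{x_2>-1/2\}$ and $\Omega_2=\Omega\cap\{x_2<1/2\}$. Let $\theta_1=\min\{1,\max\{0,x_2+1/2\}\}$ and $\theta_2=1-\theta_1$. We use polar coordinates $(r,\phi)$ with unit vectors $\hat r,\hat\phi$, and put $A=\{1<r<2\}$. Set

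$$p^*=\max\{0,\min\{r,1,3-r\}\}\,\hat r,\qquad g=\operatorname{div}p^*.$$

Then $g$ is bounded and piecewise smooth, and $u^*=0$.

Choose a smooth, nonincreasing, nonconstant function $F(r)$, with $F'$ supported in $[4/3,5/3]$ and $\int_\Omega F\,dx=0$. Put $W(r)=r^{-1}\int_0^rF(s)s\,ds$. The mean of $F$ over any centered disc in $\Omega$ exceeds its mean over $\Omega$, so $W>0$ on $(0,3]$.

The field $W\hat r$ has divergence $F$ and zero total flux through $\partial\Omega$. Subtracting $\nabla^\perp$ of a suitable Lipschitz function supported near $\partial\Omega$, we obtain a bounded $w\in H_0(\operatorname{div};\Omega)$ with $\operatorname{div}w=F$ and $w=W\hat r$ for $r\le3$. For small $t>0$, define

$$p_t=p^*-tw+1_A\,b_t(r)\,\hat\phi,\qquad b_t=(2tW-t^2W^2-t^2)^{1/2}\asymp\sqrt t\quad\text{on }A.$$

The last term of $p_t$ is divergence free, and $|p_t|^2=1-t^2$ on $A$. Thus $p_t\in K$, the associated image is $u_t=tF$, and $\zeta(p_t)=t^2\|F\|^2$.

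*Part 1.* Every $q\in S$ has flux $2\pi r$ through almost every centered circle of radius $r\in(1,2)$. Hence $q=\hat r$ on $A$, and $\|p_t-q\|^2\ge\int_Ab_t^2\,dx\ge ct$.

*Part 2.* Let $V$ be Lipschitz on $\Omega_j$, and let $d\in K_j-\theta_jp_t$. Young's inequality and integration by parts give

$$D(p_t)-D(p_t+d)=2(u_t,\operatorname{div}d)-\|\operatorname{div}d\|^2\le\|u_t-V\|^2_{L^2(\Omega_j)}+2\int_{\Omega_j}\theta_j\big(|\nabla V|+p_t\cdot\nabla V\big)\,dx.\tag{4.1}$$

The angle $\phi$ has a bounded smooth branch on $A\cap\Omega_j$. Choose $\Psi$ on $[1,2]$ with $\Psi'=(1-tW)/(rb_t)\asymp t^{-1/2}$. For $7/6\le r\le11/6$ and small $t$, put $\tilde r=\Psi^{-1}(\Psi(r)+\phi)$. Then $|\tilde r-r|\le C\sqrt t$, and

$$\nabla\tilde r=\frac{p_t}{r\,b_t(r)\,\Psi'(\tilde r)}$$

is a bounded positive multiple of $p_t$.

Set $V=tF(\tilde r)$ in this region and $V=tF(r)$ elsewhere in $\Omega_j$. The two definitions agree near $r=7/6$ and $r=11/6$. We have $|u_t-V|\le Ct^{3/2}$. Since $F'\le0$, we also have

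$$|\nabla V|+p_t\cdot\nabla V=|\nabla V|\,(1-|p_t|)\le Ct^3.$$

Therefore (4.1) gives

$$G_j:=G_j(p_t,p_t)\le Ct^3.\tag{4.2}$$

An exact correction satisfies $|d_j|_*^2\le G_j$, so $2(u_t,\operatorname{div}d_j)=G_j+|d_j|_*^2\le2G_j$. By convexity, the step lowers the energy by at most $2\alpha(G_1+G_2)\le Ct^3$.

*Part 3.* For a small fixed $\varepsilon>0$, put $t'=t-\alpha\varepsilon t^2$ and

$$v=\frac{p_{t'}-p_t}{\alpha}=\varepsilon t^2w+1_A\,\frac{b_{t'}-b_t}{\alpha}\,\hat\phi,\qquad|v|\le C\varepsilon t^{3/2}.$$

On $A$, the inequality $|p_{t'}|^2-|p_t|^2\le2\alpha\varepsilon t^3$ gives $p_t\cdot v\le\varepsilon t^3$. Hence $|p_t+v|^2\le1-t^2+Ct^3\le1$ there. Outside $A$, the field $p_t+v=p^*-(t-\varepsilon t^2)w$ is also bounded by one. Thus $d_j=\theta_jv$ belongs to $K_j-\theta_jp_t$, and

$$D(p_t)-D(p_t+d_j)\ge2\varepsilon t^3\int_A\theta_j|F'|W\,dx-C\varepsilon^2t^3\ge c\,\varepsilon t^3.$$

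By (4.2), these corrections satisfy (2.3) with an $\omega>0$ independent of $t$. They move $p_t$ to $p_{t'}$. So $p^n=p_{t_n}$, with $t_0$ small and $t_{n+1}=t_n-\alpha\varepsilon t_n^2$, is a run of Algorithm I. Finally, $t_{n+1}^{-1}-t_n^{-1}\le2\alpha\varepsilon$, and therefore $\|u^n-u^*\|=t_n\|F\|\ge c/(n+1)$. ∎

## 5. Conclusion

For the continuous isotropic ROF model on a rectangle with data of bounded variation, the algorithms of [6] converge in $L^2$ at the rate $O(n^{-1})$. Restarted acceleration with exact local solves raises this to $O(n^{-2})$. The underlying error bound and the one-step descent inequality have optimal exponents, and the rate $O(n^{-1})$ cannot be improved for PSC over all local solvers of fixed relative accuracy. We have not proved a matching lower bound for a whole run with exact local solves, or for Algorithm III.
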